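# Efficient basis selection in Kullback-Leibler distance when the true dimension is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous and positive density on $[0,1]$ is estimated by maximum likelihood, with its logarithm expanded in $\ell$ basis functions. We study the choice of $\ell$ when no candidate model needs to be true. We construct a proxy of the Kullback-Leibler distance that applies to arbitrary bounded bases, nested or not. Under a weak condition on the modulus of continuity of the density, and when the true dimension is infinite, the selected fit attains the smallest loss over all dimensions, with leading constant one in probability and a remainder $o(\ell/n)$. The remainder can be dropped for trigonometric and algebraic polynomials. For B-splines with equally spaced knots, both the remainder and the modulus condition can be dropped. With a slowly growing tolerance, the same rule is weakly consistent when the true dimension is finite. We also prove that AIC is asymptotically efficient over dimensions $o(n/\log n)$ for such B-splines, Fourier series and periodized compactly supported wavelets, with no smoothness assumption.

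JEL classification: C14

Keywords: non-parametric density estimation; B-splines; asymptotic efficiency; information criteria.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a positive density $f$ on $[0,1]$. For each $\ell$ in a set $\mathcal L\subset\mathbb N$, let $\mathcal H_\ell$ be spanned by $\ell$ bounded measurable functions that are linearly independent in $L^2[0,1]$. Assume that $\mathcal H_\ell$ contains the constants, and consider

$$\mathcal F_\ell=\Big\{e^S\Big/\int e^S:\ S\in\mathcal H_\ell\Big\}.$$

Write $\hat f_\ell$ for the maximum likelihood estimate in $\mathcal F_\ell$ and $d(f,g)=\int f\log(f/g)$. The true dimension is $K=\min\{\ell:f\in\mathcal F_\ell\}$, with $K=\infty$ if no model contains $f$.

The ideal number of basis functions minimizes $d(f,\hat f_\ell)$. Starting from this goal, Dias and Garcia (2006) studied a penalized proxy of the distance and its consistency for finite $K$. They left the infinite dimensional case open. In that case there is no dimension to recover, and the question is whether some data-based choice $\hat K$ is *asymptotically efficient*, meaning that

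$$\frac{d(f,\hat f_{\hat K})}{\inf_\ell d(f,\hat f_\ell)}\longrightarrow1\quad\text{in probability}.\tag{1.1}$$

For least squares regression, results of this kind go back to Shibata (1981) and Li (1987). Less is known for log density expansions. Stone (1990) and Barron and Sheu (1991) obtain rates for non-random dimensions below $\sqrt n$. The oracle inequalities of Yang and Barron (1998), Barron, Birgé and Massart (1999) and Castellan (2003) have leading constants larger than one. Baraud and Birgé (2018) allow arbitrary bases, but use a different estimator and Hellinger loss, and lose a logarithmic factor.

Leading constant one has been obtained for histograms (Hall, 1990; Saumard, 2010), and for likelihood models under regularity and growth conditions (Flynn, Hurvich and Simonoff, 2013; Ding, Diao, Zhou and Tarokh, 2020). It is also known for cross-validation among fits bounded away from zero and infinity (van der Laan, Dudoit and Keleş, 2004). Gassiat and van Handel (2013) remove the upper bound on the dimension, but keep $K$ finite. To our knowledge, (1.1) has remained open even for cubic logsplines.

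Two difficulties arise when bases and dimensions are unrestricted. A fit can be extremely small on a set that contains no observation, and neither the likelihood nor a validation sample reveals this part of the loss. Moreover, a few observations can have a large influence, so a fit from a subsample need not resemble the fit from the whole sample. We construct a proxy that deals with both.

Section 2 collects notation and facts for fixed dimension. Section 3 defines the proxy and states the main theorems. Section 4 treats the usual penalized likelihood. All proofs are in the Appendix.

## 2 Previous results

Write $Pv=\int fv$, $P_nv=n^{-1}\sum_iv(X_i)$ and $\phi(u)=e^u-1-u$. We often use $\phi(u)\ge c\min(u^2,|u|)$ and $|u|\le\phi(u)+1$. The following facts about exponential families are standard; see Barron and Sheu (1991).

The function $\hat S_\ell=\log\hat f_\ell$, when it exists, is the unique maximizer of $P_nS-\int e^S$ over $\mathcal H_\ell$. It satisfies

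$$\int v\hat f_\ell=P_nv,\qquad v\in\mathcal H_\ell.\tag{2.1}$$

When $\int f|\log f|<\infty$, there is a unique $f_\ell\in\mathcal F_\ell$ minimizing $d(f,\cdot)$, and $\int vf_\ell=Pv$ for $v\in\mathcal H_\ell$. Put

$$b_\ell=d(f,f_\ell),\qquad L_\ell=n\,d(f,\hat f_\ell),\qquad R_\ell=nb_\ell+\ell/2,$$

with $L_\ell=\infty$ when $\hat f_\ell$ does not exist. We always have $L_\ell\ge nb_\ell$. For fixed $\ell$, the estimate exists with probability tending to one and $L_\ell=nb_\ell+O_P(1)$. If $K=\infty$, then $\min_\ell R_\ell\to\infty$.

The estimator of Dias and Garcia (2006) maximizes

$$\mathrm{LP}(n,\ell)=nZ_n(\ell)-c_n\ell,\qquad Z_n(\ell)=P_n\log\hat f_\ell,\quad c_n>0.\tag{2.2}$$

On this scale, the criterion of Akaike (1973) has $c_n=1$.

For an orthonormal basis $\mathbf e=(e_1,\dots,e_\ell)^\top$ of $\mathcal H_\ell$ in $L^2[0,1]$, the maximal leverage is $A_\ell=\sup_x|\mathbf e(x)|^2\ge\ell$. It is $O(\ell)$ for B-splines of fixed order with equally spaced knots, for the trigonometric basis, and for periodized bounded wavelets of compact support. It equals $\ell^2$ for polynomials.

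Finally, call random variables $\xi_{n,i}$ *negligible with respect to* positive variables $V_{n,i}$ if

$$\sup_i\,(|\xi_{n,i}|-\varepsilon V_{n,i})_+=O_P(1)\qquad\text{for every }\varepsilon>0.$$

If also $\inf_iV_{n,i}\to\infty$ in probability, then $\sup_i|\xi_{n,i}|/V_{n,i}\to0$ in probability.

## 3 Main results

Fix a nonincreasing sequence $\tau_\ell\to0$ with $(\log e\ell)^{-1/2}\le\tau_\ell\le1$. Let $\mathcal C_n$ be the set of $\ell\in\mathcal L$ such that $\ell\le n^2$ and $\hat f_\ell$ exists. The proxy is built in four steps.

**A pilot.** Let $\tilde f$ be the larger of $1/n$ and the histogram with $\lceil\sqrt n\rceil$ equal cells computed from the last $\lfloor n/3\rfloor$ observations. Let $[S]$ be the function $S$ clipped pointwise to $[\log\tilde f-1,\log\tilde f+1]$, and put

$$\tilde\Psi(S)=n\int(e^S-\tilde fS),\qquad D(S)=n\int(\log\tilde f-1-S)_+ .$$

**A set of low influence.** Put $a=\tau_\ell n$. If $A_\ell\le a$, let $G_\ell=[0,1]$. Otherwise let $\rho(s)=\int_0^s\min(1,a/t)\,dt$, choose a positive definite matrix $\Gamma$ minimizing

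$$\int\rho(\mathbf e^\top\Gamma\mathbf e)+\operatorname{tr}\Gamma/A_\ell-\log\det\Gamma,\tag{3.1}$$

and let $G_\ell=\{\mathbf e^\top\Gamma\mathbf e\le a\}$. A minimizer exists because $\rho\ge0$ and the sum of the other two terms is coercive. The set $G_\ell$ does not depend on the data.

**A second fit.** Let $m_\ell=\lceil n/(4\sqrt\ell)\rceil$. Observations in $G_\ell$ receive weight $\pi_i=0$ if $i\le m_\ell$, and $\pi_i=2$ if $m_\ell<i\le2m_\ell$. All other observations receive weight one. For an integer $j\ge1$, let

$$S_{\ell,j}=\arg\max\Big\{\sum_i\pi_iS(X_i)-n\int e^S:\ S\in\mathcal H_\ell,\ D(S)\le j\Big\}.\tag{3.2}$$

The constraint set is nonempty, closed and convex, and $\int S_-$ is bounded on it. The objective is therefore coercive there, as well as strictly concave, so the maximizer exists and is unique. Put $J_\ell=1+\lfloor D(\hat S_\ell)\rfloor$ and $g_\ell=[S_{\ell,J_\ell}]$.

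**Comparisons.** Let $\Lambda_\ell=\tilde\Psi(\hat S_\ell)-\tilde\Psi([\hat S_\ell])+\tilde\Psi(g_\ell)$. For $k,\ell\in\mathcal C_n$, with $G=G_k\cap G_\ell$, $m=\min(m_k,m_\ell)$ and $g=g_k-g_\ell$, define

$$T(k,\ell)=\Lambda_k-\Lambda_\ell-n\Big\{\frac1m\sum_{i\le m}(g1_G)(X_i)-\int_G\tilde fg\Big\}.\tag{3.3}$$

Thus the pilot evaluates the extreme values of a fit and its behavior on the set of high influence. Only a small relative error is needed there. The rest is evaluated on observations that the second fit has not used.

Let $\omega_f$ be the modulus of continuity of $f$. Our assumption is

$$f\text{ is continuous and positive on }[0,1],\qquad \omega_f(n^{-1/2})=o(\tau_{n^2}).\tag{3.4}$$

For $\tau_\ell=(\log e\ell)^{-1/2}$ it suffices that $\omega_f(t)\sqrt{\log(1/t)}\to0$, so all positive Hölder densities are covered. Any given continuous positive density is covered if $\tau_\ell$ decreases slowly enough.

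**Theorem 3.1** *Assume (3.4) and put $Q_\ell=L_\ell+\tau_\ell\ell$. For any spaces $\mathcal H_\ell$ as in Section 1, the errors $T(k,\ell)-(L_k-L_\ell)$, for $k,\ell\in\mathcal C_n$, are negligible with respect to $Q_k+Q_\ell$.*

Given a tolerance $a_n\ge0$, define

$$\Upsilon(k)=\max_{\ell\in\mathcal C_n}\{T(k,\ell)+\tau_kk-\tau_\ell\ell\},\qquad \tilde K=\min\{k\in\mathcal C_n:\Upsilon(k)\le\min\Upsilon+a_n\}.$$

If $\mathcal C_n$ is empty, take $\tilde K=\min\mathcal L$.

**Theorem 3.2** *Assume (3.4), and let the spaces $\mathcal H_\ell$ be as in Section 1.*

*(i) If $K=\infty$, then*

$$d(f,\hat f_{\tilde K})\le(1+o_P(1))\inf_{\ell\in\mathcal L}\Big\{d(f,\hat f_\ell)+\frac{\tau_\ell\ell+a_n}{n}\Big\}.$$

*(ii) If $K<\infty$, $a_n\to\infty$ and $a_n/n\to0$, then $\mathbb P(\tilde K=K)\to1$.*

The benchmark in (i) is the realized loss of the fits from the whole sample, over all dimensions. Nothing is assumed about leverage, nesting or approximation power. For the classical bases, the term $\tau_\ell\ell$ is absorbed by the loss.

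**Theorem 3.3** *Let $f$ be continuous and positive with $K=\infty$, and let $a_n=o(\min_\ell R_\ell)$, for instance $a_n=0$. Then $\tilde K$ satisfies (1.1), with the infimum over all dimensions, in each of the following cases:*

*(i) $\mathcal H_\ell$ is spanned by the B-splines of a fixed order with equally spaced knots;*

*(ii) $\mathcal H_\ell$ is spanned by the first $\ell$ trigonometric functions or the first $\ell$ monomials, and (3.4) holds.*

**Remark:** Several ingredients have antecedents. Criterion (3.1) is a regularized M-estimate of scatter (Maronna, 1976), used here to cap leverage as in Cohen et al. (2015). Reweighted fits underlie resampling penalties (Arlot, 2009). The minimax form of $\Upsilon$ follows Baraud and Birgé (2018), and the tolerance resembles the one-standard-error rule of Breiman et al. (1984). Lemma A.1 is dual in spirit to the $L^1$ sampling inequalities of Talagrand (1990).

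## 4 Efficiency of the penalized likelihood

When leverage is small, criterion (2.2) is already sufficient. Let $\hat K$ maximize it over a nonempty, non-random set $\mathcal L_n\subset\mathcal L$ such that

$$\max_{\ell\in\mathcal L_n}A_\ell\log(e\ell)/n\longrightarrow0.\tag{4.1}$$

This allows dimensions $o(n/\log n)$ for the B-spline, Fourier and wavelet bases of Section 2, and $o(\sqrt{n/\log n})$ for polynomials.

**Theorem 4.1** *Assume $\inf f>0$, $\int f\log^2f<\infty$ and (4.1). Assume also that the spaces are nested or that $A_\ell=O(\ell)$. With probability tending to one, $\hat f_\ell$ exists for all $\ell\in\mathcal L_n$. There is a random variable $\Xi_n$, independent of the index $\ell$, such that*

$$L_\ell-(nb_\ell+\ell/2)\qquad\text{and}\qquad nZ_n(\ell)-(\Xi_n-nb_\ell+\ell/2)$$

*are negligible with respect to $R_\ell$, for $\ell\in\mathcal L_n$. In particular, if $K=\infty$ and $c_n\to1$, then $L_{\hat K}/\min_{\ell\in\mathcal L_n}L_\ell\to1$ in probability.*

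**Theorem 4.2** *Let $\mathcal L=\mathbb N$, and let the spaces be nested and consist of continuous functions. Let $\mathcal L_n=\{1,\dots,N_n\}$ satisfy (4.1), with $N_n\to\infty$. Consider either*

*(i) the rule $\hat K$, with $c_n\not\to1$, or*

*(ii) any rule that is weakly consistent at every $f\in\bigcup_\ell\mathcal F_\ell$.*

*Then there is a continuous positive $f$ with $K=\infty$ at which the rule is not efficient, even relative to $\mathcal L_n$.*

Thus, in this setting, penalized likelihood is efficient at every continuous positive density of infinite dimension if and only if $c_n\to1$. Part (ii) explains why a diverging tolerance must be restricted in Theorem 3.3. It is a pointwise form of the conflict found by Yang (2005). For autoregressions, Ing (2007) combines consistency and efficiency under conditions on the coefficients.

## Appendix: Proofs

The constants $c,C$ may depend on $f$, and on the constant in $A_\ell=O(\ell)$ or the spline order where these are used. They never depend on $n$ or $\ell$. The first lemma represents sampling noise by a function that is uniformly small.

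**Lemma A.1** *Let $\nu$ be a probability measure and $0<h\le1$. Let $w$ take values in $(0,2]$ and $M$ in $\mathbb R^\ell$, with*

$$\int wMM^\top d\nu=I,\qquad w|M|\le2\sqrt{hn}.$$

*Let $Y=n^{-1}\sum_iY_i$ be a finite sum of independent centered vectors with $|Y_i|\le2\sqrt{hn}$ and $\sum_i\operatorname{Cov}Y_i\preceq\delta nI$. Put $z=wM^\top Y$.*

*(a) With $\kappa=\sqrt n\,\mathbb E|Y|$, we have $\kappa\le\sqrt{\delta\ell}$ and*

$$\mathbb P\big(\big|\sqrt n|Y|-\kappa\big|\ge y\big)\le C\exp\{-cy^2/(\delta+\kappa+y)\}.$$

*(b) Let $\lambda,t>0$ with $\lambda t\ge2$, and put $p=\exp\{\delta\phi(4h\lambda)/(4h)-\lambda t\}$. For $\psi(y)=y^2$, and also for $\psi(y)=e^{|y|}$ if $\lambda\ge1$,*

$$\mathbb E\big[\psi(z(x))1\{|z(x)|>t\}\big]\le\psi(t)\,p\,\frac{w(x)^2|M(x)|^2}{hn}.$$

*(c) The variable $U=n\int_{|z|>t}z^2/w\,d\nu$ has mean at most $t^2p\ell/h$. There is a random function $\zeta$ with*

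$$\int\zeta M\,d\nu=Y,\qquad\|\zeta\|_\infty\le t+2\sqrt{hU},\qquad\Big(\int\zeta^2/w\,d\nu\Big)^{1/2}\le|Y|+\sqrt{U/n}.$$

*Proof.* The bound on $\kappa$ is Jensen's inequality. The tail bound in (a) is the inequality of Talagrand (1996) for the norm of a sum of bounded independent vectors; see also Boucheron, Lugosi and Massart (2013, Chapter 12).

For (b), put $\theta=w(x)^2|M(x)|^2/(4hn)\le1$. The summands of $z(x)$ are bounded by $4h$, and its variance is at most $4\delta h\theta$. Bennett's bound on the moment generating function and convexity give

$$\mathbb E\cosh(\lambda z(x))-1\le\theta\exp\{\delta\phi(4h\lambda)/(4h)\}.$$

The ratio $\psi(y)/(\cosh\lambda y-1)$ decreases in $y>0$, and $\cosh\lambda t-1\ge e^{\lambda t}/4$. This proves (b).

Integrating (b) and using $\int w|M|^2d\nu=\ell$ bounds $\mathbb EU$. Let $y=\int_{|z|>t}zM\,d\nu$. Bessel's inequality gives $|y|^2\le U/n$. Then $\zeta=z1\{|z|\le t\}+wM^\top y$ has the properties in (c). ∎

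**Proof of Theorem 3.1.** Bernstein's inequality for the cell counts gives

$$\epsilon_n:=\|\log\tilde f-\log f\|_\infty=O_P\big(\omega_f(n^{-1/2})+n^{-1/4}\sqrt{\log n}\big).$$

We work on the event $\epsilon_n\le1/2$. Put $\Psi(S)=n\int(e^S-fS)$. Then

$$\Psi(S)-\Psi(\log f)=nP\phi(S-\log f),$$

which equals $L_\ell$ at $S=\hat S_\ell$. Clipping moves a function towards $\log f$, and acts only where the two differ by at least $1/2$. Hence

$$J_\ell\le1+CL_\ell,\qquad n\int|\hat S_\ell-[\hat S_\ell]|\le CL_\ell,\qquad n\int([\hat S_\ell]-\log f)^2\le CL_\ell.\tag{A.1}$$

(a) *The set $G_\ell$.* If $A_\ell\le a$, put $M=\mathbf e$ and $w=1$. Otherwise put $M=\Gamma^{1/2}\mathbf e$ and $w=\rho'(|M|^2)+1/A_\ell$. Stationarity in (3.1) reads $\Gamma^{-1}=\int w\,\mathbf e\mathbf e^\top$, so $\Gamma\preceq A_\ell I$. In both cases, since $a\ge1$,

$$\int wMM^\top=I,\qquad w\le2,\qquad|M|\le A_\ell,\qquad w|M|\le\sqrt a+1\le2\sqrt a .$$

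On $G_\ell$ we have $w\ge1$ and $|M|^2\le a$. Off $G_\ell$ we have $w|M|^2\ge a$. Since $\int w|M|^2=\ell$, the Lebesgue measure of the complement satisfies

$$n|G_\ell^c|\le\ell/\tau_\ell.\tag{A.2}$$

(b) *The change of weights.* For $i\le m_\ell$, let $Y_i=(M1_{G_\ell})(X_{m_\ell+i})-(M1_{G_\ell})(X_i)$. Lemma A.1 applies with Lebesgue measure, $h=\tau_\ell$ and $\delta=2\|f\|_\infty m_\ell/n$. Since $\ell\le n^2$, we have $\delta\le C/\sqrt\ell$.

Take $\lambda=\log(e\ell)/(16\sqrt h)$ and $t=80\sqrt h$. Bernoulli's inequality gives $e^{4h\lambda}-1\le\sqrt h\,(e\ell)^{1/4}$. Also $\phi(s)\le(e^s-1)^2/2$ for $s\ge0$. Therefore $\delta\phi(4h\lambda)/(4h)\le C$, $p\le C\ell^{-5}$ and $\mathbb EU\le C\ell^{-4}$. In particular, the supremum of $U$ over $\ell$ is $O_P(1)$. Part (a) of the lemma and a union bound give $\sup_\ell n|Y|^2/\sqrt\ell=O_P(1)$.

We have thus obtained functions $\zeta_\ell$ with

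$$\sum_i(\pi_i-1)v(X_i)=n\int\zeta_\ell v\qquad(v\in\mathcal H_\ell)\tag{A.3}$$

and, uniformly in $\ell\le n^2$,

$$\|\zeta_\ell\|_\infty\le\sqrt{\tau_\ell}\,O_P(1),\qquad n\|\zeta_\ell\|_2^2\le\sqrt\ell\,O_P(1).\tag{A.4}$$

For each fixed $\ell$ we may instead take $\zeta_\ell=z$. This choice satisfies (A.3), the second bound in (A.4), and $\|z\|_\infty\le2A_\ell|Y|=o_P(1)$.

(c) *Stability.* Write $S'=S_{\ell,J_\ell}$, $\hat S=\hat S_\ell$ and $v=S'-\hat S$. Since $\hat S$ is feasible in (3.2), the first order condition gives $\sum_i\pi_iv(X_i)\ge n\int ve^{S'}$. Subtracting (2.1) and using (A.3),

$$\int v\,(e^{S'}-e^{\hat S})\le\int\zeta_\ell v.$$

Let $s_0=\log\tilde f-1$, $v_1=\max(S',s_0)-\max(\hat S,s_0)$ and $\Delta_\ell=n\int v_1^2$. The integrand on the left is at least $e^{s_0}v_1^2\ge cv_1^2$. Moreover $n\int|v-v_1|\le D(S')+D(\hat S)\le2J_\ell$. Hence

$$c\Delta_\ell\le(n\|\zeta_\ell\|_2^2\,\Delta_\ell)^{1/2}+2J_\ell\|\zeta_\ell\|_\infty,$$

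and by (A.1),

$$\Delta_\ell\le Cn\|\zeta_\ell\|_2^2+C(1+L_\ell)\|\zeta_\ell\|_\infty.$$

Use (A.4) for $\ell$ beyond a large constant, and $\zeta_\ell=z$ for the finitely many other indices. Since $\tau_\ell\to0$ and $\sqrt\ell=o(\tau_\ell\ell)$, it follows that $\Delta_\ell$ is negligible with respect to $Q_\ell$.

Now $|g_\ell-[\hat S_\ell]|\le|v_1|$, and both functions lie within $3/2$ of $\log f$. By (A.1),

$$|\Psi(g_\ell)-\Psi([\hat S_\ell])|\le C(\sqrt{L_\ell\Delta_\ell}+\Delta_\ell),\qquad n\int(g_\ell-\log f)^2\le C(L_\ell+\Delta_\ell).\tag{A.5}$$

(d) *The error of the proxy.* Put

$$\alpha_\ell=n\int(f-\tilde f)(\hat S_\ell-[\hat S_\ell])+\Psi(g_\ell)-\Psi([\hat S_\ell]).$$

The first term is at most $C\epsilon_nL_\ell$ in absolute value. With (A.5), this shows that $\alpha_\ell$ is negligible with respect to $Q_\ell$. Substitution in (3.3) gives

$$T(k,\ell)-(L_k-L_\ell)=\alpha_k-\alpha_\ell+n\int_{G^c}(f-\tilde f)g-\frac nm\sum_{i\le m}\{(g1_G)(X_i)-P(g1_G)\}.\tag{A.6}$$

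Write $Q=Q_k+Q_\ell$. By (A.5), $n\int g^2\le CQ+O_P(1)$ uniformly in $k,\ell$. By (A.2), $n|G^c|\le Q/\tau_{n^2}^2$. The integral term in (A.6) is therefore bounded by

$$C\,\frac{\epsilon_n}{\tau_{n^2}}\Big(Q\,n\int g^2\Big)^{1/2},$$

which is negligible. This is the only use of the rate condition in (3.4).

(e) *The validation term.* Fix $k,\ell$ and integers $j,j'\ge1$, and consider first $g=[S_{k,j}]-[S_{\ell,j'}]$, so that $|g|\le2$. We may assume $P(G)>0$. Condition on the observations with $i>m$, on the set of indices $i\le m$ with $X_i\in G$, and on the values of the remaining observations. This fixes $g$, because the unrevealed observations have weight zero in both fits and do not enter the pilot. They are $m'$ in number and are conditionally independent with law $P(\cdot\mid G)$.

Apply Bernstein's inequality conditionally, and also to the binomial variable $m'$. Outside an event of probability $4e^{-x}$,

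$$\Big|\sum_{i\le m}(g1_G)(X_i)-m'P(g\mid G)\Big|\le C\{\sqrt{m'P(g^2\mid G)x}+x\},$$

$$|m'-mP(G)|\le C\{\sqrt{mP(G)x}+x\}.$$

Since $P(g\mid G)^2\le P(g^2\mid G)\le\min\{4,Pg^2/P(G)\}$, the centered sum in (A.6) is at most $C(\sqrt{mxPg^2}+x)$ in absolute value. Also $n/m\le4\sqrt{k+\ell}$. The last term of (A.6) is thus bounded by

$$C\{(y\,nPg^2)^{1/2}+y\},\qquad y=x\sqrt{k+\ell}.$$

Take $x=x_0+2\log(k\ell jj')$. By a union bound, with probability at least $1-Ce^{-x_0}$ this holds for all four indices, and so for the random values $j=J_k$ and $j'=J_\ell$. We have $Q\ge2$, $k+\ell\le CQ^{3/2}$ and $J_k+J_\ell\le CQ$. Hence $y\le CQ^{3/4}(x_0+\log Q)$. The last term of (A.6) is therefore negligible as well. ∎

**Proof of Theorem 3.2.** With probability tending to one, $\min\mathcal L\in\mathcal C_n$, and $Q^*=\min_{\mathcal C_n}Q_\ell$ is $O_P(n)$. Every $\ell>n^2$ has $Q_\ell\ge n^2/\sqrt{\log(en^2)}$. So $Q^*=\inf_{\mathcal L}Q_\ell$ with probability tending to one.

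For $0<\varepsilon<1/2$, Theorem 3.1 gives, uniformly in $k\in\mathcal C_n$,

$$|\Upsilon(k)-(Q_k-Q^*)|\le2\varepsilon Q_k+O_P(1).$$

Consequently

$$(1-2\varepsilon)Q_{\tilde K}\le(1+2\varepsilon)Q^*+a_n+O_P(1).\tag{A.7}$$

If $K=\infty$, then $Q^*\ge\inf_\ell(nb_\ell+\tau_\ell\ell)\to\infty$, and (i) follows.

If $K<\infty$, then $Q_K=O_P(1)$. Thus $0\le\min\Upsilon\le\Upsilon(K)=O_P(1)$, and $a_n\to\infty$ gives $\mathbb P(\tilde K\le K)\to1$. By (A.7), $Q_{\tilde K}=o_P(n)$. This excludes each $\ell<K$, because $Q_\ell\ge nb_\ell$ and $b_\ell>0$. ∎

**Proof of Theorem 3.3.** By (2.1), $\hat f_\ell$ cannot exist if $\mathcal H_\ell$ contains a nonzero, nonnegative function that vanishes at every observation. For B-splines of order $r$ this happens when $\ell>rn$. For the other two bases it happens when $\ell>2n$, as is seen from $\prod_i(x-X_i)^2$ and $\prod_i\sin^2\pi(x-X_i)$. So only dimensions $\ell\le Cn$ matter.

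More is true for B-splines. With probability tending to one, the largest gap in the sample exceeds $c\log n/n$. Then $\hat f_\ell$ can exist only if $\ell\le Cn/\log n$. For these $\ell$ and large $n$, we have $A_\ell\le\tau_\ell n$ and $G_\ell=[0,1]$. The integral term in (A.6) vanishes, so Theorems 3.1 and 3.2 hold without the rate condition in (3.4).

It remains to bound the loss from below. In each case, for large $\ell$, the space $\mathcal H_\ell$ contains at least $c\ell$ functions $v_j\ge0$ with

$$\sum_jv_j\le1,\qquad\operatorname{Var}v_j(X_1)\ge c/\ell.$$

For splines, take the B-splines normalized to sum to one. For trigonometric degree $s$, take $v_j(x)=F_s(x-j/(s+1))/(s+1)$, $0\le j\le s$, where $F_s$ is the Fejér kernel with integral one. For polynomials, take $v_j(\vartheta)+v_j(-\vartheta)$ with $j/(s+1)\in[1/8,3/8]$, as a function of $x=(1+\cos2\pi\vartheta)/2$. Each function has integral $O(1/\ell)$ and exceeds a positive constant on an interval of length $c/\ell$, which gives the variance bound.

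Let $\sigma_j^2\ge cn/\ell$ be the variance of $n(P_n-P)v_j$. Its fourth moment is at most $3\sigma_j^4+\sigma_j^2\le C\sigma_j^4$, because $\ell\le Cn$. By Hölder's inequality its first absolute moment is at least $c\sigma_j$. Hence $V=n\sum_j|(P_n-P)v_j|$ has mean at least $c\sqrt{n\ell}$.

Changing one observation changes $V$ by at most 2. By the bounded differences inequality, $V\ge c\sqrt{n\ell}$ outside an event of probability $e^{-c\ell}$. On the other hand, (2.1) and Pinsker's inequality give

$$V\le n\int|\hat f_\ell-f|\le\sqrt{2nL_\ell}.$$

Summing the exceptional probabilities, we obtain $\sup_\ell(c\ell-L_\ell)_+=O_P(1)$. Thus $\tau_\ell\ell$ is negligible with respect to $L_\ell$. Since $L_\ell\ge nb_\ell$, we also have $\inf_\ell L_\ell\ge c\min_\ell R_\ell-O_P(1)$. Theorem 3.2(i) now yields (1.1). ∎

**Proof of Theorem 4.1.** For $\ell\in\mathcal L_n$ and $v\in\mathcal H_\ell$, put

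$$r=\log(f_\ell/f),\qquad B(v)=nP\{e^r\phi(v)\},\qquad W(v)=n(P_n-P)v.$$

We have $P\phi(r)=b_\ell$ and $P(e^rv)=Pv$, so $nP\phi(r+v)=nb_\ell+B(v)$. The estimate $\hat f_\ell$ exists exactly when $W-B$ has a maximizer $\hat v$. In that case $\hat f_\ell=f_\ell e^{\hat v}$ and

$$L_\ell=nb_\ell+B(\hat v),\qquad nZ_n(\ell)=nP_n\log f_\ell+W(\hat v)-B(\hat v).\tag{A.8}$$

(a) *The noise.* Apply Lemma A.1 with $\nu=P$, $w=1$, $\delta=1$, an orthonormal basis $M$ of $\mathcal H_\ell$ in $L^2(P)$, $Y_i=M(X_i)-PM$, and $h=h_\ell=A_\ell/(n\inf f)$.

The variable $q=n|Y|^2$ has mean $\ell-1$. Part (a) of the lemma gives $\operatorname{Var}\sqrt q\le C\sqrt\ell$, and then $\mathbb P(|q-\ell|>\varepsilon\ell)\le C_\varepsilon e^{-c_\varepsilon\sqrt\ell}$. So $q-\ell$ is negligible with respect to $\ell$.

Fix a small $\eta>0$, and take $t=\eta^3$ and $\lambda=t/(8h)$. For large $n$ the conditions of part (b) hold, and $p\le e^{-t^2/(16h)}$. By (4.1), $\sum_{\ell\in\mathcal L_n}\ell p/h\to0$. Since $e^r\le2+C\phi(r)$ and $|M|^2\le hn$, we have $P(e^r|M|^2)\le CR_\ell$. Parts (b) and (c) and Markov's inequality show that, with probability tending to one, for all $\ell\in\mathcal L_n$,

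$$\|\zeta\|_\infty\le2\eta^3,\qquad nP\zeta^2\le(1+\eta)q+\eta,\qquad nP\big(e^{r+|z|}1\{|z|>t\}\big)\le\eta R_\ell.\tag{A.9}$$

Moreover $W(v)=nP(\zeta v)$ for $v\in\mathcal H_\ell$.

(b) *The fit.* The convex conjugate of $\phi$ is $(1+y)\log(1+y)-y=y^2/2+O(|y|^3)$. Let $\alpha\in[1/2,2]$. On $\{r\ge-\eta\}$, Young's inequality for $\alpha e^{-\eta}\phi$ gives

$$\zeta v\le\alpha e^r\phi(v)+(1+C\eta)\zeta^2/(2\alpha).$$

On $\{r<-\eta\}$ we have $|v|\le|r+v|+|r|\le\phi(r+v)+C\eta^{-2}\phi(r)$. Integrating and using (A.9),

$$W(v)\le\alpha B(v)+\frac q{2\alpha}+C\eta\{B(v)+q+R_\ell\}.\tag{A.10}$$

Since $B$ is coercive, the choice $\alpha=1/2$ shows that $\hat v$ exists and that $B(\hat v)\le C(q+R_\ell)$.

For a lower bound, use $z\in\mathcal H_\ell$, which has $W(z)=q$. Split the integral $B(z)$ into three parts:

- The set $\{|z|\le t,\ r\le\eta\}$ contributes at most $(1+C\eta)q/2$.
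- The set $\{|z|\le t,\ r>\eta\}$ contributes at most $Ct^2\eta^{-2}nb_\ell$.
- The set $\{|z|>t\}$ contributes at most $\eta R_\ell$, by (A.9).

Therefore

$$W(\hat v)-B(\hat v)\ge q/2-C\eta(q+R_\ell).\tag{A.11}$$

Taking $\alpha=1$ in (A.10) gives the matching upper bound. Combining (A.10) and (A.11) also gives

$$(1-\alpha)\{B(\hat v)-q/(2\alpha)\}\le C\eta(q+R_\ell).$$

With $\alpha=1\pm\sqrt\eta$, this yields $|B(\hat v)-q/2|\le C\sqrt\eta\,(q+R_\ell)$. Since $\eta$ is arbitrary, both $B(\hat v)-\ell/2$ and $W(\hat v)-B(\hat v)-\ell/2$ are negligible with respect to $R_\ell$.

(c) *The bias.* Let $k$ minimize $R_\ell$ over $\mathcal L_n$. Put $\Xi_n=nP\log f+n(P_n-P)\log f_k$ and $u=\log(f_\ell/f_k)$. Then

$$nP_n\log f_\ell=\Xi_n-nb_\ell+n(P_n-P)u,$$

and it remains to show that the last term is negligible. Note that $nP\min(u^2,|u|)\le CR_\ell$.

With norms taken under $P$, the orthogonal projection $\Pi$ on $\mathcal H_\ell$ satisfies

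$$\|\Pi v\|_\infty\le\min\{\sqrt{h_\ell n}\,\|v\|_2,\ h_\ell n\|v\|_1\}.$$

Splitting at $|r|=1$, write $r$ as a function of squared $L^2$ norm at most $Cb_\ell$ plus one of $L^1$ norm at most $Cb_\ell$. Do the same for $\log(f_k/f)$. If the spaces are nested, apply to $u$ the projection on the larger space. If $A_\ell=O(\ell)$, apply the respective projections to $\log f_\ell=\log f+r$ and to $\log f_k$, using $\log f\in L^2(P)$. In either case,

$$\|u\|_\infty\le C(\sqrt{R_\ell}+\bar hR_\ell),\qquad\bar h=h_{\max(k,\ell)}.$$

Hence $nPu^2\le C(\sqrt{R_\ell}+\bar hR_\ell)R_\ell$, and for $\varepsilon\le1$ Bernstein's inequality gives

$$\mathbb P\{n|(P_n-P)u|>\varepsilon R_\ell\}\le2\exp\{-c\varepsilon^2\min(\sqrt{R_\ell},1/\bar h)\}.$$

Here $R_\ell\ge\ell/2$, and $\bar h\log(e\ell)\to0$ uniformly. The sum of these probabilities over $\{\ell:R_\ell\ge s\}$ is therefore arbitrarily small for large $s$ and $n$. At most $2s$ indices remain, and their variances are bounded. This proves negligibility, and (A.8) gives both expansions.

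If $K=\infty$ and $c_n\to1$, then $L_\ell$ and $\Xi_n-\mathrm{LP}(n,\ell)$ both equal $R_\ell(1+o_P(1))$, uniformly on $\mathcal L_n$. Efficiency follows. ∎

**Proof of Theorem 4.2.** In case (i), pass to a subsequence along which $c_n\to c_\infty\in[0,\infty]$, with $c_\infty\ne1$. Choose $\beta>0$ strictly between $1/2$ and $c_\infty-1/2$. In case (ii), take $\beta=1$.

Start from $f^{(0)}=1$ and $\ell_0=1$, and put $\ell_k=(k+1)\ell_{k-1}$. Choose $v_k\in\mathcal H_{\ell_k}$ of unit norm and orthogonal to $\mathcal H_{\ell_k-1}$ in $L^2(f^{(k-1)})$. Define

$$f^{(k)}\propto f^{(k-1)}e^{s_kv_k},\qquad s_k=\sqrt{2\beta\ell_k/n_k}.$$

As $n_k\to\infty$, a Taylor expansion shows that the distance from $f^{(k)}$ to $\mathcal F_\ell$ is $s_k^2/2+o(s_k^2)$ for $\ell_{k-1}\le\ell<\ell_k$. It is zero for $\ell\ge\ell_k$.

Choose the $n_k$ successively along the subsequence, with $N_{n_k}\ge\ell_k$. Take them so large that $\log f^{(k)}$ converges uniformly, and that step $k$ changes by at most $2^{-k}$ both the numbers $n_jb_\ell$ and, in total variation, the law of $n_j$ observations, for all $j<k$ and $\ell\le\ell_j$. The limit $f$ is continuous and positive. At $n=n_k$ it satisfies

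$$nb_\ell=(\beta+o(1))\ell_k\quad(\ell_{k-1}\le\ell<\ell_k),\qquad nb_\ell=o(1)\quad(\ell\ge\ell_k).$$

Since $b_\ell$ is nonincreasing, $K=\infty$. The statements below hold with probability tending to one along $n_k$, by Theorem 4.1.

If $c_\infty>1$, the criterion prefers $\ell_{k-1}$ to every $\ell\ge\ell_k$. The selected loss is then at least $(\beta+o(1))\ell_k$, whereas $L_{\ell_k}=(1/2+o_P(1))\ell_k$ and $\beta>1/2$.

If $c_\infty<1$, the criterion prefers $\ell_k$ to every smaller dimension. The selected loss is at least $(1/2+o_P(1))\ell_k$, whereas $L_{\ell_{k-1}}=(\beta+o_P(1))\ell_k$ and $\beta<1/2$.

In case (ii), the rule selects a dimension below $\ell_k$ under $f^{(k-1)}$ with probability tending to one. At step $k$, the laws of $n_k$ observations from $f^{(k)}$ are contiguous to those from $f^{(k-1)}$ as $n_k\to\infty$. So we may also require this selection to have probability at least $1-1/k$ under $f^{(k)}$. It then has probability tending to one under $f$, and the loss ratio is at least $2+o_P(1)$. ∎
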